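\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}

\title{Topology for Time-Optimal Distributed Inference: Asymptotically Attaining the Undirected Moore Bound with Exact Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $N$ sensors on a fixed undirected graph of maximum degree $k\geq3$ that exchange messages synchronously over noiseless links. By the Moore bound, no algorithm can average their measurements in fewer than $\log_{k-1}N-O(1)$ iterations. For fixed $k$ and every large $N$, we construct a topology on which a linear algorithm with one scalar state per sensor gives every sensor the \emph{exact} average in $(1+o(1))\log_{k-1}N$ iterations. The weights vary with time, are not symmetric, and may be negative. Each sensor transmits only $O(\log\log N)$ times. For detection of a Gaussian mean shift at a fixed signal to noise ratio, this determines to first order the least number of iterations, over all such topologies and all algorithms, needed to come within $10\%$ of the error probability of a fusion center. Sensors with memory come within a factor $1+\epsilon$ of this optimum using messages whose number of bits does not depend on $N$. Ramanujan graphs with constant equal weights are asymptotically more than twice as slow. Finally, we prove that nonnegative weights can average exactly at most $2((k+3)/2)^T$ sensors in $T$ iterations. For $k\geq6$, a scalar linear algorithm therefore needs negative weights to attain the Moore bound asymptotically.
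\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper asks how sensors should be wired so that each of them decides as well as a fusion center, as early as possible. There are $N$ sensors, the links are fixed and two-way, and no sensor has more than $k$ links. The bound on the degree rules out the star, whose hub is a fusion center. In $i$ iterations a sensor can be influenced by only $O((k-1)^i)$ others. This is the Moore bound, and it forces about $\log_{k-1}N$ iterations on every algorithm. We will show that, on a suitable topology, a linear consensus algorithm with time-varying weights needs asymptotically no more.

Kar, Aldosari, and Moura~\cite{KAM} studied topology design for distributed detection. They rated a network by its convergence time $T_c$, the number of iterations until the mean local probability of error is within $10\%$ of the centralized one. Working with constant equal link weights~\cite{XB}, they adopted the Laplacian eigenratio $\gamma$ as design criterion and were led to Ramanujan graphs~\cite{LPS}. This leaves open how small $T_c$ can be when the topology and the algorithm are designed together.

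With time-varying weights, consensus can be exact after finitely many iterations~\cite{Ko,Geo,Kib,SKM}. We use the model of Hendrickx, Jungers, Olshevsky, and Vankeerberghen~\cite{HJOV}, in which the graph is fixed and undirected and each sensor stores one scalar. The best rates we know of in this model come from two constructions. Gathering and redistributing along a balanced tree takes $2\log_{k-1}N+O(1)$ iterations~\cite{Ko,Geo}. De Bruijn graphs, which Delvenne, Carli, and Zampieri~\cite{DCZ} proved optimal among \emph{directed} networks of given in-degree, take $\log_{k/2}N$ iterations for even $k$, because a sensor listens on half of its links and talks on the other half. Exact schemes are also known when the graph itself changes with time~\cite{NJYU}. The difficulty peculiar to a fixed undirected graph is that, to approach the base $k-1$, a sensor must listen and talk on the same links.

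The Moore bound is known to be asymptotically attainable by the \emph{diameter}. Random regular graphs have diameter $(1+o(1))\log_{k-1}N$~\cite{BV}, and Capalbo~\cite{Cap} constructed such graphs explicitly when $k-1$ is a prime power; see~\cite{MS} for a survey and~\cite{CK} for fixed diameter and large degree. On these graphs the sensors can flood all measurements in optimal time, but the messages then carry up to order $N$ values. Once values are merged into a single sum, those that arrive along several routes are counted several times. Indeed, linear consensus is not always possible in as many iterations as the diameter~\cite{HJOV}.

This paper closes the gap to first order. For fixed $k\geq3$, noiseless links, and every large $N$, we give a topology and a sequence of weight matrices, signed and not symmetric, that compute the exact average in $(1+o(1))\log_{k-1}N$ iterations. It follows that, in the Gaussian detection problem of~\cite{KAM}, the smallest $T_c$ over all graphs of maximum degree $k$ and all algorithms is $(1+o(1))\log_{k-1}N$. Our topologies have $\gamma\to0$, so the eigenratio ceases to be the right criterion once the weights are free. The result is asymptotic, and the networks must be very large before the gain appears.

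The main idea is to exploit repetition. Reaching every \emph{sensor} by exactly one short non-backtracking walk would require a Moore graph, and there is none of degree at least three and diameter at least three~\cite{MS}. But during a consensus computation each partial sum is held by many sensors, and it is enough to reach exactly one \emph{copy} of each. We show that every connected graph has a finite cover in which this happens. The tools are classical: Hall's completion of partial permutations~\cite{Hall}, permutation covers~\cite{GT}, and the butterfly network~\cite{Lei}. Substituting small graphs into a de Bruijn or butterfly pattern has been used for the diameter and for gossiping~\cite{JS,FP}, and non-backtracking messages have been used for approximate averaging~\cite{MVR}.

The paper is organized as follows. Section~\ref{sec:prelim} collects facts on walks and covers. Section~\ref{sec:alg} describes the class of algorithms and the update rule that we use. Section~\ref{sec:design} states the design problem and proves the main theorem. Section~\ref{sec:inference} applies it to detection, also with messages of bounded length. Section~\ref{sec:compare} proves lower bounds for fixed symmetric weights, for graph filters on random regular graphs, and for nonnegative weights. Section~\ref{sec:conclusion} concludes.

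\section{Algebraic Preliminaries}
\label{sec:prelim}
{\bf Graphs.} Throughout, $k\geq3$ is fixed and
\[
q=k-1.
\]
Constants in $O(\cdot)$ may depend on $k$ and, in the detection problem, on the signal and noise levels. We write $\cG(N,k)$ for the set of simple connected undirected graphs on $N$ vertices with all degrees at most $k$. None of them has more links than a $k$-regular graph. The set of neighbors of sensor $n$ is $\Omega_n$. The adjacency matrix is $A$, the degree matrix is $D$, and the Laplacian $L=D-A$ has eigenvalues $0=\lambda_1(L)\leq\cdots\leq\lambda_N(L)$. The eigenratio is $\gamma=\lambda_2(L)/\lambda_N(L)$.

{\bf Non-backtracking walks.} Each link has two orientations, $e$ and $\bar e$. A walk is \emph{non-backtracking} if no step $e$ is immediately followed by $\bar e$. Deleting such pairs repeatedly \emph{reduces} any walk to a unique non-backtracking walk with the same endpoints. If all degrees are at most $k$, the number of non-backtracking walks of length at most $i$ that end at a given vertex is at most
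\begin{equation}
\label{eq:moore}
1+k(1+q+\cdots+q^{i-1})\leq3q^i .
\end{equation}
In particular, at most $3q^i$ vertices lie within distance $i$ of it.

Let $A_j(n,l)$ be the number of non-backtracking walks of length $j$ from $l$ to $n$. Then $A_0=I$, $A_1=A$, and
\begin{equation}
\label{eq:nb}
A_2=A^2-D,\qquad A_{j+1}=AA_j-(D-I)A_{j-1}\quad(j\geq2),
\end{equation}
see, e.g.,~\cite{ST}. Indeed, $AA_j$ counts non-backtracking walks of length $j$ followed by an arbitrary step, and the subtracted term counts those in which that step backtracks.

{\bf Covers.} Let $B$ be a simple graph and $\Pi$ a finite set. Assign a permutation of $\Pi$ to each oriented link of $B$, with opposite orientations receiving inverse permutations. The associated \emph{cover}~\cite{GT} has vertex set $V(B)\times\Pi$. For each oriented link $e$ from $u$ to $v$, it joins $(u,\pi)$ to $(v,\pi')$, where $\pi'$ is the image of $\pi$ under the permutation of $e$. The cover is simple, it preserves degrees, and it is bipartite if $B$ is. A walk of $B$ that ends at $v$ has exactly one lift that ends at $(v,\pi)$, and the lift is non-backtracking if and only if the walk is.

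\section{Average Consensus Algorithm}
\label{sec:alg}
Subsection~\ref{sub:sched} defines exact consensus with time-varying weights. Subsection~\ref{sub:flood} gives weights that add up values along non-backtracking walks.

\subsection{Consensus Schedules}
\label{sub:sched}
Sensor $n$ starts from the state $x_n(0)=r_n$. The vector of states evolves by
\[
\mathbf{x}_i=W_i\mathbf{x}_{i-1},\qquad i=1,2,\ldots
\]

\begin{definition}
A \emph{schedule} of length $T$ on a graph is a sequence of real matrices $W_1,\ldots,W_T$ with $W_i(n,l)=0$ unless $l=n$ or $l\in\Omega_n$. It is \emph{exact} if
\[
W_T\cdots W_1=\frac1N\one\one^\top .
\]
Sensor $l$ \emph{transmits} at iteration $i$ if $W_i(n,l)\neq0$ for some $n\neq l$.
\end{definition}

Thus a sensor stores a single number, and all its neighbors receive that same number.

\subsection{Link Weights: Linear Flooding}
\label{sub:flood}
Take a bipartite graph with sides $V_0$ and $V_1$. At iteration $i$, let the sensors of $V_{i\bmod2}$ make a consensus step with unit link weights,
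\begin{equation}
\label{eq:flood}
x_n(i)=x_n(i-1)+\sum_{l\in\Omega_n}\bigl(x_l(i-1)-x_n(i-1)\bigr),
\end{equation}
while the sensors on the other side keep their states. We call this rule \emph{linear flooding}.

\begin{lemma}
\label{lem:flood}
If $\mathbf{x}_0$ vanishes on $V_1$, linear flooding gives $\mathbf{x}_i=(A_0+A_1+\cdots+A_i)\mathbf{x}_0$.
\end{lemma}
\begin{proof}
Put $S_{-1}=0$ and $S_i=A_i+A_{i-2}+\cdots$, the sum ending at $A_1$ or $A_0$. We have
\begin{equation}
\label{eq:S}
S_{i+1}=AS_i-(D-I)S_{i-1},\qquad i\geq0 .
\end{equation}
This is immediate for $i=0,1$. For $i\geq2$ it follows by adding~(\ref{eq:nb}) to the case $i-2$. The vector $S_i\mathbf{x}_0$ is supported on $V_{i\bmod2}$. Suppose that $\mathbf{x}_i=S_i\mathbf{x}_0+S_{i-1}\mathbf{x}_0$, as is true for $i=0$. Iteration $i+1$ keeps the first term and replaces the second by $AS_i\mathbf{x}_0-(D-I)S_{i-1}\mathbf{x}_0$, which is $S_{i+1}\mathbf{x}_0$ by~(\ref{eq:S}). The Lemma follows by induction.
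\end{proof}

In words, after $i$ iterations a sensor holds one copy of the initial state of $l$ for every non-backtracking walk of length at most $i$ that reaches it from $l$. The self-weight $1-|\Omega_n|$ cancels the echo of its own earlier messages.

\section{Topology Design: Attaining the Moore Bound}
\label{sec:design}
Subsection~\ref{sub:opt} states the main theorem. Subsection~\ref{sub:module} constructs a module that adds $m$ numbers exactly in about $\log_qm$ iterations, provided that each number is supplied in many copies. Subsection~\ref{sub:network} connects modules so that the copies have to be made only once.

\subsection{Topology Optimization}
\label{sub:opt}
Let $T^*(N,k)$ be the least length of an exact schedule on a graph in $\cG(N,k)$. Row $n$ of $W_T\cdots W_1$ is supported within distance $T$ of $n$, so~(\ref{eq:moore}) gives
\begin{equation}
\label{eq:lower}
T^*(N,k)\geq\log_q(N/3).
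\end{equation}

\begin{theorem}
\label{thm:main}
Fix $k\geq3$. For every sufficiently large $N$, there is a graph in $\cG(N,k)$ with an exact schedule of length
\[
T\leq\left(1+O\!\left(\frac{\ln\ln\ln N}{\ln\ln N}\right)\right)\log_{k-1}N .
\]
Apart from a final division by $N$, all weights lie in $\{0,1,2-k,1-k\}$, and each sensor transmits in $O(\ln\ln N)$ iterations. In particular,
\[
T^*(N,k)=(1+o(1))\log_{k-1}N .
\]
\end{theorem}

The proof occupies the rest of this Section. It uses neither randomness nor search.

\subsection{Modules: Explicit Algebraic Construction}
\label{sub:module}
The construction depends on an integer $s\geq7$. Put
\[
h=\lceil\log_qs\rceil,\qquad \ell=s+4h+2,
\]
and note that $h\geq1$ and $s-h-2\geq2$.

{\bf Base graph.} Take two complete $q$-ary trees of depth $h$, with roots $a$ and $a'$. The leaves of each tree fall into $q^{h-1}$ groups of $q$ siblings. Match the groups of one tree with those of the other, and join every two matched groups by a complete bipartite graph. Call the result $B$. The roots have degree $q$, and all other vertices have degree $k$. The graph $B$ is bipartite, and every vertex is within distance $2h+1$ of both roots. Its number of vertices $\nu$ satisfies
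\begin{equation}
\label{eq:nu}
2s\leq2q^h\leq\nu\leq4q^h\leq q^{h+2}.
\end{equation}
Let $X$ be the set of non-backtracking walks in $B$ from $a$ to $a'$ of length at most $\ell$, and let $m=|X|$. The first Lemma says that leaving one link free at each root costs little.

\begin{lemma}
\label{lem:count}
We have $q^{s-h-2}\leq m\leq3q^\ell$.
\end{lemma}
\begin{proof}
The upper bound is~(\ref{eq:moore}). For the lower bound, add the link $aa'$ to $B$. The resulting $k$-regular graph has $k\nu q^{s-1}$ non-backtracking walks of length $s$. For each $j\leq s$, exactly $2q^{s-1}$ of them use the added link at step $j$. By~(\ref{eq:nu}), at least
\[
(k\nu-2s)q^{s-1}\geq\nu q^s
\]
of the walks lie in $B$. Hence some ordered pair $(u,v)$ is joined by at least $q^s/\nu\geq q^{s-h-2}$ of them. Extend each of these by a fixed shortest path from $a$ to $u$ and a fixed shortest path from $v$ to $a'$, and reduce. The result lies in $X$. Different walks give different results, since attaching the two reversed paths and reducing again recovers the original walk.
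\end{proof}

{\bf Permutations.} Fix a breadth-first spanning tree $\mathcal{T}$ of $B$ rooted at $a'$, and let $\omega_0\in X$ be its path from $a$ to $a'$. Given permutations $\tau_e$ on the oriented links and a walk $\omega=e_1\cdots e_j$, write $\tau_\omega=\tau_{e_j}\circ\cdots\circ\tau_{e_1}$. The next Lemma follows the argument of Hall~\cite{Hall}.

\begin{lemma}
\label{lem:perm}
There are permutations $\tau_e$ of $X$, with $\tau_{\bar e}=\tau_e^{-1}$ and with $\tau_e$ the identity on the links of $\mathcal{T}$, such that
\begin{equation}
\label{eq:hall}
\tau_\omega(\omega_0)=\omega\qquad\text{for every }\omega\in X .
\end{equation}
\end{lemma}
\begin{proof}
Call an oriented link outside $\mathcal{T}$ a chord. The \emph{word} of a walk is the sequence of chords that it uses. Before, between, and after its chords, a non-backtracking walk must follow paths of $\mathcal{T}$. Therefore the non-backtracking walks from $a$ to $a'$ correspond bijectively to the reduced words, those in which no $e$ is followed by $\bar e$. We identify each such walk with its word, so that $\omega_0$ is the empty word.

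The set $X$ is closed under deleting the last letter. To see this, cut $\omega\in X$ just before its last chord and continue to $a'$ along $\mathcal{T}$. This does not increase the length, because the paths of $\mathcal{T}$ to $a'$ are shortest paths of $B$. Reducing does not increase it either, and gives the walk whose word is that of $\omega$ without its last letter.

For a chord $e$, let $w\cdot e$ be the reduced form of the word $we$. The map $w\mapsto w\cdot e$ is a bijection of the reduced words, with inverse $w\mapsto w\cdot\bar e$. Choose one orientation $e$ of each link outside $\mathcal{T}$. Restrict the map to those $w\in X$ with $w\cdot e\in X$, extend this injection to a permutation $\tau_e$ of the finite set $X$, and put $\tau_{\bar e}=\tau_e^{-1}$. Then, for chords of either orientation, $\tau_e(w)=w\cdot e$ whenever $w$ and $w\cdot e$ both lie in $X$. All prefixes of a word in $X$ lie in $X$, so~(\ref{eq:hall}) follows by reading $\omega$ letter by letter.
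\end{proof}

{\bf The module.} Write $[m]=\{1,\ldots,m\}$, and let $\Pi$ be the set of the $m!$ bijections $\pi:[m]\to X$. The \emph{module} is the cover of $B$ on $V(B)\times\Pi$ in which an oriented link $e$ from $u$ to $v$ joins
\[
(u,\pi)\quad\text{to}\quad(v,\tau_e\circ\pi).
\]
Each set $V(B)\times\{\pi\}$ is called a \emph{sheet} and is spanned by a copy of $\mathcal{T}$. Its \emph{input} is $(a,\pi)$ and its \emph{output} is $(a',\pi)$. We give the sheet and its input the \emph{color} $\pi^{-1}(\omega_0)\in[m]$. Every color is carried by exactly
\[
R=(m-1)!
\]
sheets.

\begin{lemma}
\label{lem:module}
Let every input of color $c$ start from the same value $f(c)$, and let all other sensors of the module start from zero. After $\ell$ iterations of linear flooding, with the inputs in $V_0$, every output holds $f(1)+\cdots+f(m)$.
\end{lemma}
\begin{proof}
The non-backtracking walks of length at most $\ell$ from an input to the output $(a',\pi)$ are the lifts of the walks $\omega\in X$. The lift of $\omega$ starts at $(a,\tau_\omega^{-1}\circ\pi)$. By~(\ref{eq:hall}), the color of this input is
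\[
\pi^{-1}\bigl(\tau_\omega(\omega_0)\bigr)=\pi^{-1}(\omega).
\]
As $\omega$ runs through $X$, every color occurs exactly once. Now apply Lemma~\ref{lem:flood}.
\end{proof}

\subsection{The Network and Its Schedule}
\label{sub:network}
{\bf The network.} Put $U_d=R(d\nu+1)-1$. Assume that $N\geq mU_1$, and let $d\geq1$ be the largest integer with $m^dU_d\leq N$. The graph is built in four steps.
\begin{enumerate}
\item A \emph{line} consists of $d$ copies of $\mathcal{T}$, with the output of copy $j$ linked to the input of copy $j+1$. For each \emph{address} $z=(z_1,\ldots,z_d)\in[m]^d$, take $R$ lines. The $j$th copies of all lines form \emph{layer} $j$.
\item Fix $j$ and all coordinates of the address except $z_j$. There are $mR=m!$ lines with these coordinates. Identify their $j$th copies with the sheets of one module, so that a line with address $z$ receives a sheet of color $z_j$, and add the remaining links of that module. Do this for every such choice.
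\item For each address, add a binary tree of depth $\lceil\log_2R\rceil$ with $R-1$ new sensors, whose leaves are the first inputs of the $R$ lines. Its root is the \emph{head} of that address. So far we have used $m^dU_d$ sensors.
\item Fewer than $m^{d+1}U_{d+1}$ sensors remain. Give at most $mU_{d+1}$ of them to each address, arrange them in a binary tree of least depth, and link the root of this tree to the head.
\end{enumerate}
Inputs and outputs have degree $q$ in their module and receive at most one further link. The sensors added in the last two steps have degree at most three. So the graph is simple, has $N$ vertices, and has maximum degree $k$.

The lines and binary trees of one address form a tree, which we call a \emph{cluster} and root at its head. The clusters partition the sensors. Passing through one sheet to the next takes $2h+2$ links, and every sensor of a sheet is within $2h+1$ links of its output. Hence each cluster has depth at most
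\begin{equation}
\label{eq:Delta}
\Delta=\lceil\log_2(mU_{d+1})\rceil+(d+1)(2h+2).
\end{equation}

{\bf The schedule.} Let $f_0(z)$ be the sum of the $r_n$ over cluster $z$. Sensors not mentioned in a step keep their states.
\begin{enumerate}
\item \emph{Gather} ($\Delta$ iterations). Level by level, from the deepest up, each sensor adds the states of its children to its own. The head of $z$ obtains $f_0(z)$.
\item \emph{Copy} ($\Delta$ iterations). Level by level, from the head down, each sensor copies the state of its parent.
\item \emph{Stages $j=1,\ldots,d$} ($\ell+1$ iterations each). In the first iteration of stage $j$, each input of layer $j$ copies the preceding output on its line, or keeps its state if $j=1$, and the other sensors of layer $j$ reset to zero. Then every module of layer $j$ runs $\ell$ iterations of linear flooding on its own links.
\item \emph{Broadcast} ($2\Delta$ iterations). In each cluster, the state of one output of layer $d$ is copied outward along the cluster tree. The last matrix is multiplied by $1/N$.
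\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define
\[
f_j(z)=\sum_{c_1,\ldots,c_j\in[m]}f_0(c_1,\ldots,c_j,z_{j+1},\ldots,z_d).
\]
We claim that stage $j$ loads $f_{j-1}(z)$ on the $j$th input, and leaves $f_j(z)$ on the $j$th output, of every line with address $z$. The first assertion holds for $j=1$ by the Copy step, and for $j>1$ by the claim for $j-1$. In a module of layer $j$, inputs of equal color have equal addresses and hence equal values. By Lemma~\ref{lem:module}, an output with address $z$ obtains
\[
\sum_{c\in[m]}f_{j-1}(z_1,\ldots,z_{j-1},c,z_{j+1},\ldots,z_d)=f_j(z),
\]
which proves the claim. Since $f_d(z)=\sum_nr_n$ for every $z$, the schedule is exact. In particular, the graph is connected.

The weights are $0$ and $1$, except for the self-weights $1-k$ and $2-k$ in~(\ref{eq:flood}). A sensor transmits at most once in each of Gather, Copy, and Broadcast, at most once to load the next layer, and at most $\ell$ times during flooding. This makes at most $\ell+4$ transmissions.

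The length of the schedule is $T=d(\ell+1)+4\Delta$. From $m^d\leq N$ and Lemma~\ref{lem:count} we get $d\leq(\log_qN)/(s-h-2)$. The same Lemma and $q^h<qs$ give $m=O(s^4q^s)$, and so $\ln m!=O(s^5q^s)$. Substituting in~(\ref{eq:Delta}),
\begin{equation}
\label{eq:T}
T\leq\frac{s+12h+11}{s-h-2}\,\log_qN+O\bigl(s^5q^s+\ln\ln N\bigr).
\end{equation}
Finally, take $s=\lfloor\frac12\log_q\ln N\rfloor$. Then $s^5q^s=O(\sqrt{\ln N}\,(\ln\ln N)^5)$. The same bound holds for $\ln(mU_1)$, so the assumption $N\geq mU_1$ is satisfied for large $N$. The fraction in~(\ref{eq:T}) is $1+O(h/s)$, and $\ell+4=O(\ln\ln N)$. Together with~(\ref{eq:lower}), this proves the Theorem.
\end{proof}

These topologies are poor expanders. A module has $\nu\,m!$ sensors, at most $2\,m!$ links leave it, and for large $N$ it contains at most half of the network. The Rayleigh quotient of its centered indicator vector gives $\lambda_2(L)\leq4/\nu$. Since $\lambda_N(L)\geq k$, we have $\gamma\leq2/(ks)\to0$.

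\section{Distributed Inference}
\label{sec:inference}
Subsection~\ref{sub:detect} finds the optimal convergence time of distributed detection. Subsection~\ref{sub:bits} shows that it can be approached with messages of bounded length.

\subsection{Distributed Detection}
\label{sub:detect}
We take the test studied in~\cite{KAM}. Under two equally likely hypotheses, sensor $n$ measures
\[
H_1:\ y_n=\mu+\xi_n,\qquad H_0:\ y_n=-\mu+\xi_n,
\]
where the $\xi_n$ are independent $\mathcal{N}(0,\sigma^2)$ and $\mu,\sigma>0$ are fixed. Put $\beta=\mu/\sigma$. A fusion center thresholds the average of the log-likelihood ratios $r_n=2\mu y_n/\sigma^2$ and errs with probability
\[
P_e=Q(\beta\sqrt N),
\]
where $Q$ is the standard Gaussian tail. We use two standard facts: $Q(x)e^{x^2/2}$ is decreasing, and it is asymptotic to $1/(x\sqrt{2\pi})$ as $x\to\infty$.

In a \emph{general algorithm}, the sensors have unlimited memory and send arbitrary messages to their neighbors at each iteration. Let $P_e(i,n)$ be the error probability of sensor $n$ at iteration $i$. Following~\cite{KAM}, the convergence time $T_c$ is the first $i$ with
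\begin{equation}
\label{eq:Tc}
\frac1N\sum_{n=1}^NP_e(i,n)\leq1.1\,P_e .
\end{equation}

\begin{lemma}
\label{lem:necessary}
Let $N$ be large, and suppose that~(\ref{eq:Tc}) holds at iteration $i$ on a graph in $\cG(N,k)$. Then $i\geq\log_qN-O(1)$. If a sensor decides from a linear statistic $\sum_lp_lr_l$, then $\one^\top\mathbf{p}\neq0$ and, after scaling to $\one^\top\mathbf{p}=1$,
\begin{equation}
\label{eq:accuracy}
\|\mathbf{p}-\one/N\|^2=O(N^{-2}\ln N).
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $P_e(i,n)\geq Q(\beta\sqrt{N'})$ for some $n$ and some $N'\in[0,N]$. By~(\ref{eq:Tc}),
\[
1.1N\geq\frac{Q(\beta\sqrt{N'})}{Q(\beta\sqrt N)}\geq e^{\beta^2(N-N')/2},
\]
so $N'\geq N-O(\ln N)$. For any algorithm we may take for $N'$ the number of sensors within distance $i$ of $n$, and~(\ref{eq:moore}) gives the first assertion. For a linear statistic we may take $N'=(\one^\top\mathbf{p})^2/\|\mathbf{p}\|^2$, read as zero if $\mathbf{p}=0$. After scaling, $\|\mathbf{p}-\one/N\|^2=1/N'-1/N$, and~(\ref{eq:accuracy}) follows.
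\end{proof}

\begin{theorem}
\label{thm:detect}
Fix $k\geq3$, $\mu$, and $\sigma$. The minimum of $T_c$ over all graphs in $\cG(N,k)$ and all general algorithms is
\[
(1+o(1))\log_{k-1}N .
\]
The linear schedule of Theorem~\ref{thm:main} attains this value.
\end{theorem}
\begin{proof}
The lower bound is in Lemma~\ref{lem:necessary}. At the end of an exact schedule every sensor holds the statistic of the fusion center, so $P_e(T,n)=P_e$ for all $n$.
\end{proof}

To first order, then, nothing is gained by long messages, extra memory, or nonlinear processing.

\subsection{Links with Finitely Many Bits}
\label{sub:bits}
The algorithm above transmits real numbers. However, only one layer works at a time, so the digits of a number can follow each other through the network.

\begin{theorem}
\label{thm:bits}
For every $k\geq3$ and $\epsilon>0$, there is an integer $b=b(k,\epsilon)$ with the following property. For fixed $\mu,\sigma$ and all large $N$, there are a graph in $\cG(N,k)$ and an algorithm with local memory, in which each sensor broadcasts at most $b$ bits per iteration to its neighbors, such that
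\[
T_c\leq(1+\epsilon)\log_{k-1}N .
\]
\end{theorem}
\begin{proof}
Let $\tilde y_n=\lfloor N^2y_n\rfloor$ if $|y_n|\leq N$, and $\tilde y_n=0$ otherwise. The probability that some $|y_n|$ exceeds $N$ is exponentially small in $N^2$, and hence is $o(P_e)$. Outside this event, $N^{-2}\sum_n\tilde y_n$ is within $1/N$ of $\sum_ny_n$. Deciding by the sign of $\sum_n\tilde y_n$ thus has error probability at most
\[
Q\bigl(\beta\sqrt N-\sigma^{-1}N^{-3/2}\bigr)+o(P_e)=(1+o(1))P_e .
\]
So it is enough to add exactly the integers $\tilde y_n+N^3\in[0,2N^3]$. In base $2^\kappa$, every partial sum of these integers has at most $J=\lceil(4\log_2N+2)/\kappa\rceil$ digits.

Use the network of Subsection~\ref{sub:network}, with $s$ a constant so large that~(\ref{eq:T}) gives $T\leq(1+\epsilon/2)\log_qN$ for large $N$. In Gather, Copy, and Broadcast, send one digit per iteration, least significant first. Each sensor that adds keeps its own carry. This lengthens each of the three steps by at most $J$ iterations.

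For the stages, divide time into slots of $\ell+1$ iterations. In slot $j+t-1$, layer $j$ runs its stage on the $t$th digits of the numbers $f_{j-1}(z)$. By Lemma~\ref{lem:module}, each output obtains the sum of the $m$ relevant digits. It adds its stored carry, initially zero, and divides by $2^\kappa$. The quotient is the new carry. The remainder is the $t$th digit of $f_j(z)$, and it is passed to layer $j+1$ in the first iteration of the next slot, during which no module floods. All stages end after $d+J-1$ slots.

By Lemma~\ref{lem:flood} and~(\ref{eq:moore}), every transmitted value is a sum of at most $3q^\ell$ digits. It fits in $b=\kappa+\lceil\log_2(3q^\ell)\rceil$ bits. The number of iterations is at most $T+J(\ell+4)$. Since $\ell$ is a constant, a large constant $\kappa$ makes $J(\ell+4)\leq(\epsilon/2)\log_qN$ for large $N$.
\end{proof}

\section{Comparison Studies}
\label{sec:compare}
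We compare Theorem~\ref{thm:detect} with three familiar classes of linear algorithms. In each class, sensor $n$ decides from its current state $x_n(i)$. We write $C_j$ for the Chebyshev polynomial of degree $j$, so that $C_j((\zeta+\zeta^{-1})/2)=(\zeta^j+\zeta^{-j})/2$.

\subsection{Fixed Symmetric Weights and Ramanujan Graphs}
Put $\rho=2\sqrt q/k$. The next result is the Alon--Boppana bound~\cite{Alon} in terms of $T_c$. Its proof is the standard Chebyshev argument, as in~\cite{LPS,CFM}.

\begin{theorem}
\label{thm:fixed}
On any graph in $\cG(N,k)$, a constant schedule $W_i=W$ with $W=W^\top$ and $W\one=\one$ has
\[
T_c\geq(1-o(1))\frac{\ln N}{\ln(1/\rho)} .
\]
Non-bipartite $k$-regular Ramanujan graphs with $W=A/k$ attain this bound asymptotically.
\end{theorem}
\begin{proof}
Fix $\rho'\in(0,\rho)$ and write $1/\rho'=(\zeta+\zeta^{-1})/2$ with $\zeta>\sqrt q$. Choose a constant $j$ such that $\psi(x)=C_j(x/\rho')$ satisfies $\psi(1)^2\geq9q^j$. Let $\mathbf{e}_n$ be a coordinate vector. The entries of $\psi(W)\mathbf{e}_n$ add up to $\psi(1)$, and at most $3q^j$ of them are nonzero. Its squared norm is therefore at least $3$. For $\mathbf{v}=\mathbf{e}_n-\one/N$ and large $N$, it follows that
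\[
\|\psi(W)\mathbf{v}\|^2\geq3-\psi(1)^2/N\geq2 .
\]
For $i\geq j$ and every real $x$, we have $\psi(x)^2\leq1+4^j(x/\rho')^{2i}$. Since $\|\mathbf{v}\|\leq1$, the spectral theorem gives
\[
\|W^i\mathbf{e}_n-\one/N\|^2=\|W^i\mathbf{v}\|^2\geq4^{-j}(\rho')^{2i}.
\]
By Lemma~\ref{lem:necessary}, $T_c\geq j$ for large $N$, and at $i=T_c$ the left side is $O(N^{-2}\ln N)$. Take logarithms and then let $\rho'\to\rho$.

On a non-bipartite Ramanujan graph, $\|W^i\mathbf{v}\|\leq\rho^i$. The number $N'$ attached to the statistic $x_n(i)$ in the proof of Lemma~\ref{lem:necessary} then satisfies $N-N'\leq N^2\rho^{2i}$. This tends to zero for $i=\lceil\ln(N\ln N)/\ln(1/\rho)\rceil$, and so $P_e(i,n)=Q(\beta\sqrt{N'})=(1+o(1))P_e$.
\end{proof}

Thus the Ramanujan topologies proposed in~\cite{KAM} are asymptotically optimal within this class. Since $1/\rho<\sqrt q$, the whole class is more than twice as slow as the schedule of Theorem~\ref{thm:main}.

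\subsection{Graph Filters and Random Regular Graphs}
A \emph{graph filter} on a regular graph produces $\mathbf{x}_i=\psi_i(A)\mathbf{x}_0$, where $\psi_i$ is a polynomial of degree at most $i$ that may depend on the graph. This includes equal weights with a varying step size and Chebyshev acceleration. We use the following theorem of Huang and Yau~\cite{HY}. For fixed $k\geq3$ there is $\delta>0$ such that, with probability tending to one, every nontrivial adjacency eigenvalue of a uniformly random $k$-regular graph is within $N^{-\delta}$ of the corresponding quantile of the density
\begin{equation}
\label{eq:KM}
\frac{k\sqrt{4q-x^2}}{2\pi(k^2-x^2)},\qquad x\in\mathcal{I}=[-2\sqrt q,2\sqrt q].
\end{equation}

\begin{theorem}
\label{thm:filter}
With probability tending to one, every graph filter on a uniformly random $k$-regular graph with $N$ vertices has $T_c\geq(2-o(1))\log_{k-1}N$.
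\end{theorem}
\begin{proof}
Suppose that~(\ref{eq:Tc}) holds at some $i\leq2\log_qN$. By Lemma~\ref{lem:necessary}, we may scale the filter to $\psi_i(k)=1$. The extremal property of Chebyshev polynomials gives $\max_{\mathcal{I}}|\psi_i|\geq1/C_i(1/\rho)\geq q^{-i/2}$. By Markov's inequality for the derivative of a polynomial, $|\psi_i|\geq q^{-i/2}/2$ on a subinterval of $\mathcal{I}$ of length $\sqrt q/i^2$. The middle half of this subinterval has mass at least a constant times $i^{-3}$ under~(\ref{eq:KM}). By~\cite{HY}, the subinterval contains at least $cNi^{-3}$ eigenvalues, with $c=c(k)>0$. Hence
\[
\frac1N\bigl\|\psi_i(A)-\one\one^\top/N\bigr\|_F^2\geq\frac c4\,i^{-3}q^{-i}.
\]
The left side is $O(N^{-2}\ln N)$ by~(\ref{eq:accuracy}), so $i\geq2\log_qN-O(\ln\ln N)$.
\end{proof}

\subsection{Nonnegative Weights and de Bruijn Graphs}
For even $k$, de Bruijn graphs average $(k/2)^T$ sensors in $T$ iterations with nonnegative weights~\cite{DCZ}. We show that no topology and no schedule with nonnegative weights can raise the base $k/2$ by more than $3/2$.

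\begin{theorem}
\label{thm:nonneg}
Let $W_1,\ldots,W_T$ be a schedule with nonnegative entries on a graph in $\cG(N,k)$, and suppose that $P=W_T\cdots W_1$ has no zero row. Then
\begin{equation}
\label{eq:nonneg}
\frac1N\sum_{n}\frac{\sum_lP(n,l)}{\max_lP(n,l)}\leq2\left(\frac{k+3}2\right)^T .
\end{equation}
In particular, if the schedule is exact, then $N\leq2((k+3)/2)^T$. Every nonnegative schedule has $T_c\geq(1-o(1))\log_{(k+3)/2}N$.
\end{theorem}
\begin{proof}
Let $\phi_i(n)$ be the largest entry in row $n$ of $W_i\cdots W_1$, with $\phi_0=1$. For $1\leq i\leq T$, give a step from $l$ to $n$ the weight
\[
w_i(l,n)=W_i(n,l)\,\phi_{i-1}(l)/\phi_i(n),
\]
read as zero if $\phi_i(n)=0$. Put $w_i=0$ for all other $i$. The weight of a sequence $(n_0,\ldots,n_T)$ is $\prod_{i=1}^Tw_i(n_{i-1},n_i)$. The factors $\phi_i$ telescope, so the total weight $Z$ of all sequences is $N$ times the left side of~(\ref{eq:nonneg}).

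Let $g_i(l,n)=w_i(l,n)\,w_{i+1}(n,l)$ be the weight of an echo from $l$ through $n$. Nonnegativity gives $\phi_i(n)\geq W_i(n,l)\phi_{i-1}(l)$ and $\phi_{i+1}(l)\geq(W_{i+1}W_i)(l,l)\,\phi_{i-1}(l)$. Therefore
\begin{equation}
\label{eq:echo}
w_i(l,n)\leq1,\qquad\sum_ng_i(l,n)\leq1 .
\end{equation}
Define
\[
\theta_i(l,n)=\frac{1+g_i(l,n)}{1+g_{i-1}(n,l)},\qquad
\alpha_i^-(n)=\sum_l\frac{w_i(l,n)}{\theta_i(l,n)},\qquad
\alpha_i^+(n)=\sum_lw_{i+1}(n,l)\,\theta_{i+1}(n,l).
\]
With $x=w_i(l,n)$ and $y=w_{i+1}(n,l)$, the contribution of $l$ to $\alpha_i^-(n)+\alpha_i^+(n)$ is at most
\[
\frac{x+y}{1+xy}+g_{i-1}(n,l)+g_{i+1}(n,l).
\]
The fraction is at most one because $(1-x)(1-y)\geq0$, and at most $k+1$ values of $l$ contribute. By~(\ref{eq:echo}),
\begin{equation}
\label{eq:inout}
\alpha_i^-(n)+\alpha_i^+(n)\leq k+3 .
\end{equation}

For a sequence of positive weight, put
\[
\Phi^+=\prod_{i=1}^T\frac{w_i\theta_i}{\alpha_{i-1}^+(n_{i-1})},\qquad
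\Phi^-=\prod_{i=1}^T\frac{w_i/\theta_i}{\alpha_i^-(n_i)},
\]
where $w_i$ and $\theta_i$ are evaluated at $(n_{i-1},n_i)$. Summing over $n_T,\ldots,n_0$ in this order shows that $\sum\Phi^+\leq N$. The opposite order shows that $\sum\Phi^-\leq N$. The weight of the sequence equals
\[
\sqrt{\Phi^+\Phi^-}\,\sqrt{\alpha_0^+(n_0)\,\alpha_T^-(n_T)}\;\prod_{i=1}^{T-1}\sqrt{\alpha_i^-(n_i)\,\alpha_i^+(n_i)} .
\]
By~(\ref{eq:inout}) and the arithmetic-geometric mean inequality, this is at most $\sqrt{\Phi^+\Phi^-}\,(k+3)((k+3)/2)^{T-1}$. The Cauchy--Schwarz inequality now gives $Z\leq2N((k+3)/2)^T$, which is~(\ref{eq:nonneg}).

For an exact schedule, the left side of~(\ref{eq:nonneg}) is $N$. If~(\ref{eq:Tc}) holds at iteration $T$, then by Lemma~\ref{lem:necessary} every row of $P$ is nonzero and, scaled to unit sum, has entries $O(\sqrt{\ln N}/N)$. The left side is then at least $N^{1-o(1)}$.
\end{proof}

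For $k\geq6$ we have $(k+3)/2<k-1$, so the negative weights in Theorem~\ref{thm:main} cannot be avoided.

{\bf Numerical values.} Table~\ref{tab:constants} lists the leading constants for several degrees. For $k=18$, the degree used in the experiments of~\cite{KAM}, the optimal convergence time is asymptotically $3.6$ times shorter than that of Ramanujan graphs with constant equal weights. For $k=3$ the factor is $11.8$.

\begin{table}[htb]
\caption{Limit of the number of iterations divided by $\ln N$.}
\label{tab:constants}
\centering
\begin{tabular}{llcccc}
\toprule
Design & Constant & $k=3$ & $k=4$ & $k=6$ & $k=18$\\
\midrule
Ramanujan graph, constant equal weights & $1/\ln(1/\rho)$ & 16.98 & 6.95 & 3.40 & 1.28\\
Balanced tree & $2/\ln(k-1)$ & 2.89 & 1.82 & 1.24 & 0.71\\
De Bruijn graph ($k$ even) & $1/\ln(k/2)$ & -- & 1.44 & 0.91 & 0.46\\
Theorem~\ref{thm:main} (optimal) & $1/\ln(k-1)$ & 1.44 & 0.91 & 0.62 & 0.35\\
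\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}
We have determined to first order how fast a fixed undirected network of maximum degree $k$ with noiseless links can reach exact consensus, and how fast it can match a fusion center in Gaussian detection. For fixed $k\geq3$, both times are $(1+o(1))\log_{k-1}N$. They are attained by a scalar linear algorithm with time-varying weights, on topologies whose eigenratio tends to zero. For detection, sensors with memory come within any factor $1+\epsilon$ using messages of bounded length. Fixed symmetric weights with unit row sums cannot attain the optimum, and neither can nonnegative weights when $k\geq6$.

Several questions remain. A module has $\nu\,m!$ sensors, so the construction is not a practical design, and smaller modules would also improve the second-order term. We have not treated channel noise or link failures. Finally, our lower bounds for Ramanujan and random regular graphs concern restricted classes of weights, and we do not know whether these graphs admit exact schedules of length $(1+o(1))\log_{k-1}N$.

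\end{document}
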